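# Packing a 3-Dimensional Strip within a Factor of 4/3 + ε, up to a Polylogarithmic Additive Term

Claude

*Autonomous unpublished manuscript*

## Abstract

In three dimensional strip packing, boxes with sides at most 1 must be placed, without rotation or overlap, over a unit square so that the height of the packing is as small as possible. Suppose that all depths and widths are multiples of $1/N$. For every fixed $\epsilon>0$ we give a deterministic polynomial time algorithm that finds a packing of height at most
$$(4/3+\epsilon)\,\mathrm{Opt}+O_\epsilon\big((\log N)^{c}\big),$$
where $c$ depends only on $\epsilon$. The earlier factors were $T_\infty\approx 1.69$, due to Bansal and Sviridenko, and $3/2+\epsilon$, due to Jansen and Prädel. Their additive terms do not depend on $N$, so our guarantee is stronger once the optimum exceeds a polylogarithm of $N$. The algorithm rounds the bases of the boxes to few sizes, and the factor $4/3$ is the best possible for this rounding step.

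## 1 Introduction

An instance $I$ of three dimensional (3D) strip packing consists of $n$ items. Item $i$ has depth $x_i$, width $y_i$ and height $z_i$, all rational numbers in $(0,1]$. The items must be translated into $[0,1]^2\times[0,\infty)$ so that their interiors are disjoint. We write $\mathrm{Opt}(I)$ for the least height of such a packing. Throughout, $N\ge2$ is a common denominator of the depths and widths. No assumption is made on the precision of the heights.

The problem contains 2D strip packing (all depths equal to 1) and 2D bin packing (all heights equal to 1). As usual for such problems, we look for guarantees of the form $\rho\cdot\mathrm{Opt}(I)$ plus a lower order term. The smallest $\rho$ for which the extra term is $o(\mathrm{Opt}(I))$ over all instances is the asymptotic ratio of the algorithm.

Asymptotic approximation schemes exist for 1D bin packing [9] and for 2D strip packing [15]. There is none for 2D bin packing unless P=NP [3], and hence none for our problem. For 2D bin packing, the ratio $T_\infty\approx1.69$ of Caprara [7] was lowered to about $1.52$ in [2], to $3/2+\epsilon$ in [12], and to about $1.406$ by Bansal and Khan [5].

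For 3D strip packing, a line of work that began with the ratio $3.25$ of Li and Cheng [17] led to the ratio $2+\epsilon$ of Jansen and Solis-Oba [13]. Bansal and Sviridenko [6] then reached $T_\infty+\epsilon$ by rounding one side of every base harmonically (see also [4]). The best published ratio that we know of is $3/2+\epsilon$, due to Jansen and Prädel [11]; see [14] for a recent account.

We give an algorithm whose packing has height at most
$$(4/3+\epsilon)\,\mathrm{Opt}(I)+O_\epsilon\big((\log N)^{c}\big),\qquad c=c(\epsilon).$$
It uses $O_\epsilon(n\log n+(\log N)^c)$ arithmetic operations. The guarantee also holds against the configuration LP, which may cut items by horizontal planes.

The additive term depends on the precision of the input. We obtain the asymptotic ratio $4/3+\epsilon$ on every class of instances with $\log N\le \mathrm{Opt}(I)^{\gamma}$, for a suitable constant $\gamma=\gamma(\epsilon)>0$. This includes integer instances whose base is polynomially or quasi-polynomially large in the optimum height. We do not obtain this ratio for instances of unrestricted precision.

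Jansen and Prädel [12] create an empty strip in a bin, use it to round one side of each rectangle, and round the other side by linear grouping. We create no empty strip. Instead we sweep a planar packing from one of its corners. Linear grouping makes the rectangles met early slightly smaller, and the space that this frees pays for rounding the later ones. Some rectangles cannot be paid for and must be deleted. We show that, apart from a negligible set, each rectangle has to be deleted in at most one of the four possible sweeps. Thus four rounded packings do the work of three original ones.

Section 2 collects the tools. Section 3 proves the rounding theorem for bases with no small side. Section 4 reduces the general problem to this case and gives the algorithm.

## 2 Notation and Preliminaries

The *base* of item $i$ is the rectangle $x_i\times y_i$, and $\mathrm{vol}(I)$ is the total volume of $I$. In planar pictures, left and right refer to the $x$-axis, and below and above refer to the $y$-axis. For a finite set $Q$ of reals, $\lfloor t\rfloor_Q$ and $\lceil t\rceil_Q$ denote $t$ rounded down and up to $Q$. A *gap* of $Q$ is the open interval between two consecutive points of $Q$. We assume that $1/\epsilon$ is an integer and $\epsilon\le1/4$.

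**Fractional packings:** A *pattern* is a packing of finitely many rectangles, called *slots*, into the unit square. A *fractional packing* of $I$ is a finite family of patterns $P$ with weights $\lambda_P\ge0$, together with an assignment of the height of each item to slots into which its base fits. The height of an item may be split arbitrarily, and a slot of $P$ receives at most $\lambda_P$ in total. Let $\mathrm{Lin}(I)$ be the least possible value of $\sum_P\lambda_P$. This definition also makes sense for heights larger than 1.

By splitting patterns and shrinking or deleting slots, we can make any fractional packing *exact*: every slot of $P$ is a translate of the base of one item and receives $\lambda_P$ units of that item's height. Hence $\mathrm{Lin}(I)$ is the value of the configuration LP in which repeated bases are allowed. It depends only on the total height of the items with each base.

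**Lemma 1** *We have $\mathrm{vol}(I)\le \mathrm{Lin}(I)\le\mathrm{Opt}(I)$. If a fractional packing leaves parts of items unassigned, of total height $t$ and total volume $v$, then it can be completed with additional weight $\min\{t,4v\}$.*

**Proof:** The first inequality holds because a pattern has area at most 1. The horizontal cross-sections of a packing give the second. An unassigned part can be given a pattern with a single slot. Alternatively, it can be given a grid of $\lfloor1/x\rfloor\lfloor1/y\rfloor\ge 1/(4xy)$ copies of its base $x\times y$. ∎

**Linear grouping:** We use the technique of Fernandez de la Vega and Lueker [9] in the following form.

**Lemma 2** *Consider a finite weighted collection of numbers in $[a,b]$ with total weight $Z$, and let $\tau>0$.*

*(a) One can find a set $Q$, consisting of $a$, $b$ and at most $Z/\tau$ of the numbers, such that each gap of $Q$ contains weight at most $\tau$.*

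*(b) Let $Q\ni a,b$ be any finite set whose gaps contain weight at most $\tau$. Let each number $t$ of weight $p$ create $p$ units of demand of size $\lceil t\rceil_Q$ and $p$ units of supply of size $\lfloor t\rfloor_Q$. Then all but $\tau$ units of demand can be assigned to supply of at least the same size.*

**Proof:** For (a), scan the values in increasing order. Put a value into $Q$ whenever the weight accumulated since the last chosen point exceeds $\tau$.

For (b), let $q\in Q$. The demand of size at least $q$ exceeds the supply of size at least $q$ by the weight in the gap just below $q$, which is at most $\tau$. Discard the $\tau$ largest units of demand, and match the rest to the supply in decreasing order. ∎

**Shelves and layers:** The Next Fit Decreasing Height (NFDH) algorithm sorts rectangles by height and fills horizontal shelves one after another.

**Lemma 3 ([8])** *Given rectangles of total area $A$ and heights at most $h$, NFDH packs them into a strip of width $a$ using height at most $2A/a+h$. If their widths are at most $w<a$, it uses height at most $A/(a-w)+h$.*

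The second bound holds because each shelf but the last is filled to width more than $a-w$, by rectangles at least as tall as the next shelf. The same argument applies to items. Sort them by decreasing height and cut the list into consecutive groups, called *layers*. If every layer but the last has base area at least $A$, then the maximum heights of the layers sum to at most $1/A$ times the volume, plus 1.

**Sweeping a pattern:** The next fact goes back to Guibas and Yao [10] and underlies the sequence pairs of [18]. We include a proof.

**Lemma 4** *The slots of a pattern can be numbered so that, whenever $i<j$, slot $i$ lies entirely to the left of slot $j$ or entirely below it. Touching is allowed.*

**Proof:** Write slot $u$ as $[l_u,r_u]\times[s_u,t_u]$. For $u\ne v$, put $u\prec v$ if $l_u<r_v$ and $s_u<t_v$. This says that $v$ is neither to the left of $u$ nor below it. So it suffices to show that $\prec$ is acyclic.

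A cycle of length 2 would be a pair of overlapping slots. Otherwise take a shortest cycle. Let $v$ be a slot on it with the smallest $r_v$, and let $u\prec v\prec w$ be its neighbours. Then $l_u<r_v\le r_w$. By minimality $u\not\prec w$, so $t_w\le s_u$. Hence $s_v<t_w\le s_u<t_u$. Also $l_v<r_v\le r_u$. Thus $v\prec u$, and we have a cycle of length 2. ∎

## 3 Rounding in Two Dimensions

In this section $J$ is an instance whose depths and widths are multiples of $1/N$ and are at least a constant $\theta$, where $1/\theta$ is an integer. An exact pattern then has at most $M=1/\theta^2$ slots. We scale the plane so that the square is $[0,N]^2$ and all base sides are integers. Put
$$\Lambda=\mathrm{Lin}(J),\qquad Z=\sum_{i\in J}z_i,\qquad \beta=\frac{\epsilon}{3M^2}.$$
Note that $Z\le M\Lambda$.

For a set $\Gamma$ of lengths containing $N$, let $J^\Gamma$ be the instance obtained by rounding every depth and width up to $\Gamma$. We will construct a small $\Gamma$ for which $\mathrm{Lin}(J^\Gamma)\le(4/3+\epsilon)\Lambda$.

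**The grids:** By Ramsey's theorem there is a constant $R=R(\epsilon,\theta)$ with the following property. Whenever the pairs from $\{0,\dots,R\}$ are coloured with $4/\beta+1$ colours, some $2M+1$ elements have all their pairs of one colour.

Let $D$ be the set of powers of two in $[1,N]$, and let $G_0=\{0,N\}$. For $k=0,\dots,R-1$, given $G_k$, put
$$\tau_k=\beta Z/|G_k|^2 .$$
Apply Lemma 2(a) on $[0,N]$, with parameter $\tau_k$, to all depths and widths of $J$, each weighted by the height of its item. This gives a set $Q_k$ containing $0$ and $N$, with $|Q_k|\le 2|G_k|^2/\beta+2$. Define
$$G_{k+1}=\{g\pm q:\ g\in G_k,\ q\in Q_k\cup D\}\cap[0,N].$$

The grids are nested, they are invariant under $t\mapsto N-t$, and $Q_k\subseteq G_{k+1}$. Let $\Gamma$ be the set of positive differences of points of $G_R$. Since $R$ is a constant and $|D|\le1+\log_2N$, induction on $k$ gives
$$|\Gamma|\le|G_R|^2=O_{\epsilon,\theta}\big((\log N)^{c}\big)\tag{1}$$
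for some $c=c(\epsilon,\theta)$. The construction uses only the list of items.

Write $\lfloor t\rfloor_k$ and $\lceil t\rceil_k$ for rounding to $G_k$. For $k<k'$, an interval $[l,r]\subseteq[0,N]$ with integer endpoints is

- *forward $(k,k')$-good* if $\lfloor r\rfloor_{k'}-\lfloor l\rfloor_k\ge r-l$;
- *backward $(k,k')$-good* if $\lceil r\rceil_k-\lceil l\rceil_{k'}\ge r-l$.

In the forward case, the space gained by moving the left end to a coarse grid pays for moving the right end to a fine grid. The reflection $t\mapsto N-t$ exchanges the two notions. Both are preserved when $k'$ increases.

**Lemma 5** *If $k,\tilde k<K\le R$, then every interval with integer endpoints is forward $(k,K)$-good or backward $(\tilde k,K)$-good.*

**Proof:** Let $\gamma=l-\lfloor l\rfloor_k$ and $\tilde\gamma=\lceil r\rceil_{\tilde k}-r$. By symmetry assume $\gamma\ge\tilde\gamma$. It suffices to find a point of $G_K$ in $[r-\gamma,r]$, for then the interval is forward $(k,K)$-good.

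If $\tilde\gamma=0$, then $r$ is such a point. Otherwise take a power of two $d$ with $\tilde\gamma\le d<2\tilde\gamma$. Since $d\le\gamma+\tilde\gamma\le N$, we have $d\in D$. The point $\lceil r\rceil_{\tilde k}-d$ lies in $[r-\gamma,r]\subseteq[0,N]$, so it belongs to $G_{\tilde k+1}\subseteq G_K$. ∎

Now fix an exact optimal fractional packing of $J$. Rounding all coordinates down to integers keeps it feasible, so we assume that they are integers. Give every slot the weight of its pattern. The total weight of all slots is $Z$.

Lemma 5 cannot be applied to a sweep directly. A slot met early in one sweep may be met late in the opposite sweep, so the grid that is fine for it in the first may be coarser than the grid that is coarse for it in the second. We therefore choose levels at which further refinement changes almost nothing.

**Lemma 6** *There are levels*
$$0\le a_1<b_1<a_2<b_2<\dots<b_M<a_{M+1}\le R$$
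*and a set of exceptional slots of total weight at most $M\beta Z$ with the following property. For every other slot and each of the two axes, there is a direction (forward or backward) in which the projection of the slot is $(a_j,b_j)$-good for all $j=1,\dots,M$.*

**Proof:** For $k<k'$, let $F(k,k')$ be the total weight of the triples (slot, axis, direction) that are not $(k,k')$-good. A triple has the weight of its slot, so $0\le F(k,k')\le4Z$. Colour the pair $\{k,k'\}$ by $\lfloor F(k,k')/(\beta Z)\rfloor$. Take $2M+1$ levels whose pairs all have one colour, and name them as in the statement. Put $K=a_{M+1}$.

Call a slot exceptional if, for some axis, direction and $j\le M$, it is $(a_j,K)$-good but not $(a_j,b_j)$-good. Goodness is preserved when the second level increases. Hence the exceptional slots have total weight at most
$$\sum_{j=1}^M\big(F(a_j,b_j)-F(a_j,K)\big)\le M\beta Z .$$

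Consider any other slot and an axis. Suppose that its projection is not forward $(a_j,b_j)$-good for some $j$, and not backward $(a_{j'},b_{j'})$-good for some $j'$. Then it is neither forward $(a_j,K)$-good nor backward $(a_{j'},K)$-good. This contradicts Lemma 5. ∎

**The four sweeps:** Remove the exceptional slots. For each remaining slot and each axis, fix one direction given by Lemma 6 and call it the *preferred* direction of the slot on that axis.

A *sweep* is a choice of one direction on each axis. Replace each pattern $P$ by four copies of weight $\lambda_P/3$, one for each sweep. From a copy, delete the slots whose preferred direction differs from that of the sweep on *both* axes.

Each slot is deleted from exactly one of the four copies, so its three surviving copies carry its original weight. The new patterns have total weight $4\Lambda/3$.

In a given copy, number the surviving slots by Lemma 4, applied after reflecting the axes on which the sweep runs backward. Every surviving slot has an axis on which its preferred direction agrees with the sweep. Fix one such axis and call it the *good axis* of the slot. The next lemma rounds this axis up and the other axis down.

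**Lemma 7** *In each copy, the surviving slots can be replaced by rectangles that again form a pattern and satisfy the following. Suppose that slot $j$ has length $p$ on its good axis and length $p'$ on the other axis. Then its replacement has a length $d\ge p$ on the good axis, where $d$ is a difference of two points of $G_{b_j}$, and has length $\lfloor p'\rfloor_{Q_{b_j}}$ on the other axis.*

**Proof:** The grids are symmetric, so after the reflections we may assume that the sweep runs forward on both axes. Map slot $j$, say $[l,r]\times[s,t]$, to
$$C_j=\big[\lfloor l\rfloor_{a_j},\lfloor r\rfloor_{a_{j+1}}\big]\times\big[\lfloor s\rfloor_{a_j},\lfloor t\rfloor_{a_{j+1}}\big].$$

Let $i<j$, and suppose that slot $i$ ends at $r'$ and lies to the left of slot $j$. Then $r'\le l$ and $a_{i+1}\le a_j$. Since the grids are nested, $\lfloor r'\rfloor_{a_{i+1}}\le\lfloor l\rfloor_{a_j}$. So $C_i$ lies to the left of $C_j$. The case of a slot below is the same. Hence the $C_j$ have disjoint interiors.

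Suppose that the good axis of slot $j$ is the $x$-axis; the other case is symmetric. Put $d=\lfloor r\rfloor_{b_j}-\lfloor l\rfloor_{a_j}$. Then $d\ge r-l$ by goodness, and $C_j$ has length at least $d$ on this axis.

Next put $q=\lfloor t-s\rfloor_{Q_{b_j}}$. The point $\lfloor s\rfloor_{a_j}+q$ is at most $t$ and belongs to $G_{b_j+1}\subseteq G_{a_{j+1}}$. So $C_j$ has length at least $q$ on the $y$-axis. Shrink $C_j$ to size $d\times q$. If $q=0$, the replacement is empty and will receive nothing. ∎

**Theorem 8** *Let $J$ be an instance whose base sides are at least $\theta$ and are multiples of $1/N$. The set $\Gamma$ constructed above satisfies (1), and*
$$\mathrm{Lin}(J^\Gamma)\le(4/3+\epsilon)\,\mathrm{Lin}(J).$$

**Proof:** Partition the surviving slots of all copies into classes according to the number $j$, the good axis and the value $d$ from Lemma 7. For each $j$ there are at most $2|G_{b_j}|^2$ classes.

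Fix a class. A slot in it represents a part of an item of $J$, whose height is the weight of the slot. Both $d$ and the positive points of $Q_{b_j}$ belong to $\Gamma$. So in $J^\Gamma$ this item has length at most $d$ on the good axis, and at most $\lceil p'\rceil_{Q_{b_j}}$ on the other axis. The replacement of the slot has lengths $d$ and $\lfloor p'\rfloor_{Q_{b_j}}$.

The parts of item $i$ have total height at most $z_i$. Hence the slots of the class whose $p'$ lies in a given gap of $Q_{b_j}$ have total weight at most $\tau_{b_j}$. By Lemma 2(b), all parts in the class, except for height $\tau_{b_j}$, can be assigned to the replacements of the class.

Counting also the exceptional slots, the height left unassigned is at most
$$M\beta Z+\sum_{j=1}^M2|G_{b_j}|^2\tau_{b_j}=3M\beta Z\le3M^2\beta\Lambda=\epsilon\Lambda .$$
Lemma 1 completes the fractional packing, whose total weight is then at most $4\Lambda/3+\epsilon\Lambda$. ∎

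## 4 The Algorithm for 3D Strip Packing

We return to the unit square and to an arbitrary instance $I$. As in [6], we first gather items with a thin side into slabs. The slabs and the remaining items form an instance to which Theorem 8 applies. Once only a few different bases remain, a fractional packing is easy to turn into a real one.

For $\delta\le\epsilon$ with $1/\delta$ an integer, define the constants
$$\omega=\frac1{\epsilon\delta}+2+\frac2{\delta^2},\qquad \sigma=(\omega+1)^{1/\delta},\qquad \eta=\frac\epsilon\sigma,$$
$$m=\sigma\Big(\frac1\eta+2\Big),\qquad \theta=\frac{\epsilon}{m^2},\qquad \mu=\frac{\epsilon\theta}4 .$$
Then $\mu<\theta<\eta<\delta$, and all four are reciprocals of integers.

An item is *medium* if one of its base sides lies in $(\mu,\delta]$. Start with $\delta=\epsilon$ and repeatedly replace $\delta$ by its $\mu$. An item is medium for at most two terms of this sequence. So for one of the first $2/\epsilon$ terms, the medium items have volume at most $\epsilon\,\mathrm{vol}(I)$. We fix this $\delta$. All the constants above are then bounded in terms of $\epsilon$.

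The medium items are packed separately. Take those of depth at most $\delta\le1/4$, and form layers greedily, each of base area at most $3/8$. Every layer but the last has base area more than $1/8$. By Lemma 3, with depth in the role of height, each layer fits over the unit square. Treat the other medium items symmetrically. The total height used is at most
$$8\epsilon\,\mathrm{vol}(I)+2.\tag{2}$$

Every base side of a remaining item is either *long* (more than $\delta$) or *thin* (at most $\mu$). The item is *big*, a *plate* or a *rod* according to whether it has two, one or no long base sides.

Weight the long side of each plate by the product of its thin side and its height. These weights sum to at most $\mathrm{vol}(I)/\delta$. Lemma 2(a), applied on $[\delta,1]$ with $\tau=\epsilon\,\mathrm{vol}(I)$, gives a set $W$ containing $\delta$ and $1$, with $|W|\le1/(\epsilon\delta)+2$.

We now form the slabs.

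- For each $w\in W$, take the plates with long depth $x_i$ and $\lceil x_i\rceil_W=w$. Pack their $y_i\times z_i$ faces by NFDH into a strip of width $\theta$. Each shelf becomes a slab with base $w\times\theta$.
- Treat the plates with long width symmetrically, obtaining slabs with base $\theta\times w$.
- Form layers of rods greedily, each of base area at most $(\theta-\mu)^2$. By Lemma 3, each layer fits over a $\theta\times\theta$ square. It becomes a slab with that base.

The height of a slab is that of its tallest item. Let $J$ consist of the slabs and the big items. It has at most $n$ items, all of height at most 1. Its base sides are at least $\theta$ and are multiples of $\delta\theta/N$. Any packing of $J$ gives a packing of the non-medium items of $I$.

For the analysis we define two idealized versions of $J$. The instance $J^\uparrow$ keeps the big items. It replaces a plate $(x,y,z)$ with long depth by $(\lceil x\rceil_W,\theta,yz/\theta)$, and a plate with long width symmetrically. It replaces a rod $(x,y,z)$ by $(\theta,\theta,xyz/\theta^2)$. The instance $J^\downarrow$ is defined in the same way, with long sides of plates rounded down to $W$.

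**Lemma 9** *We have*
$$\mathrm{Lin}(J)\le(1+\epsilon)\mathrm{Lin}(J^\uparrow)+2|W|+1\qquad\text{and}\qquad \mathrm{Lin}(J^\uparrow)\le\mathrm{Lin}(J^\downarrow)+8\epsilon\,\mathrm{vol}(I).$$

**Proof:** By Lemma 3, plates of one group whose faces have total area $A$ give slabs of total height at most $A/(\theta-\mu)+1\le(1+\epsilon)A/\theta+1$.

Every layer of rods but the last has base area more than $(\theta-\mu)^2-\mu^2=\theta^2(1-\epsilon/2)$. So rods of volume $V$ give slabs of total height at most $(1+\epsilon)V/\theta^2+1$. The first inequality now follows from Lemma 1.

For the second inequality, apply Lemma 2(b) to each of the two kinds of plates. For each kind, all but height $\tau/\theta$ of its items in $J^\uparrow$ can take the places of its items in $J^\downarrow$. The bases have area at most $\theta$, so the volume left over is at most $2\tau$ in total. By Lemma 1 it costs at most $8\tau$. ∎

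The next lemma says that little is lost by giving all thin sides the common length $\theta$. It is a fractional relative of the structural lemma of [1]. Moving coordinates to sums of rounded lengths is also used by Khan and Sharma [16]. We combine it with a random shift.

**Lemma 10** $\mathrm{Lin}(J^\downarrow)\le(1+32\epsilon)\,\mathrm{Lin}(I)$.

**Proof:** Take an exact optimal fractional packing of $I$. Delete the slots of medium items, and shrink the long side of every plate slot down to $W$.

Fix a pattern $P$. Let $L$ consist of $W$ and the side lengths of the big slots of $P$. Then $|L|\le\omega$, and every element of $L$ is at least $\delta$. Let $S$ be the set of all sums of elements of $L$, with repetition, that are at most 1. We include the empty sum 0. Then $|S|\le\sigma$.

Choose $\xi$ uniformly in $[0,\eta)$, and put
$$X=\big(S\cup\{s+\xi+j\eta:\ s\in S,\ j=0,1,2,\dots\}\big)\cap[0,1],\qquad \varphi(t)=\lfloor t\rfloor_X .$$
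The set $X$ has at most $m$ points. The monotone map $\varphi$ has two properties, for $0\le a\le b\le1$.

(i) *If $b-a\in L$, then $\varphi(b)-\varphi(a)\ge b-a$.* Indeed, the point $\varphi(a)+(b-a)$ is at most $b$ and belongs to $X$.

(ii) *If $S$ has no point in $(a-\eta,b]$, then $\mathbb E[\varphi(b)-\varphi(a)]=b-a$.* Indeed, for $t\in\{a,b\}$,
$$t-\varphi(t)=\min_{s\in S,\ s\le a}\big((t-\xi-s)\bmod\eta\big).$$
Since $(t-\xi)\bmod\eta$ is uniform, this quantity has the same distribution for $t=a$ and $t=b$.

Discard every slot that has a thin side whose projection $[a,b]$ violates the hypothesis of (ii). Such a projection lies in $[s-\eta,s+2\eta]$ for some $s\in S$. So, over both axes, the discarded area is at most $6\eta\sigma=6\epsilon$.

Apply $\varphi$ to the $x$-coordinates of the remaining slots, and an independent copy of $\varphi$ to their $y$-coordinates. By monotonicity the images have disjoint interiors. By (i) no long side becomes shorter, and we trim each long side back to its previous length. By (ii) and independence, the expected area of each trimmed image equals the area of its slot.

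At most $m^2$ images have positive area, because these have distinct lower left corners. Cut each thin side of each image into pieces of length exactly $\theta$, and throw away the remainders. This loses area at most $2\theta m^2=2\epsilon$.

We have obtained a random pattern. It contains all big slots of $P$. Its other slots have sizes $w\times\theta$, $\theta\times w$ and $\theta\times\theta$, where $w\in W$. The expected area of the slots of each size equals the area of the corresponding plate or rod slots of $P$, less losses that total at most $8\epsilon$.

Only finitely many multisets of slots can arise. Split $\lambda_P$ among them according to their probabilities, and do this for every $P$. The items of $J^\downarrow$ have the same volumes as the shrunken plates and the rods that they replace. So the new patterns accommodate all of $J^\downarrow$ except volume $8\epsilon\,\mathrm{Lin}(I)$. Lemma 1 finishes the proof. ∎

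**Lemma 11** *Let $J'$ be an instance with heights at most 1, base sides at least $\theta$, and at most $T$ different bases. One can find a packing of $J'$ of height at most $\mathrm{Lin}(J')+2T$, using $O(n\log n)+(T+\log n)^{O_\theta(1)}$ arithmetic operations.*

**Proof:** For each base, round the total height of its items up to an integer. This raises $\mathrm{Lin}$ by at most $T$.

A pattern holds at most $M=1/\theta^2$ bases, so there are at most $(T+1)^M$ multisets to consider. Each can be tested with $O_\theta(1)$ operations: try the four possible separations for every pair of rectangles, and solve the resulting difference constraints. We can therefore write down the configuration LP, which has at most $T$ constraints, and compute a basic optimal solution. This solution uses at most $T$ patterns.

For a pattern $P$ in the solution, open a block of height $\lambda_P+1$, with one column over each slot. For each base, fill its columns one after another. Move to the next column as soon as the current one is filled to height at least $\lambda_P$. No column overflows, and the LP constraint for this base guarantees that all its items are placed. Stacking the blocks gives the bound. ∎

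**Final Algorithm:** Choose $\delta$ and pack the medium items in layers. Form the slabs, and so obtain $J$. Compute the set $\Gamma$ of Section 3 for $J$, with $N/(\delta\theta)$ as the common denominator. Pack $J^\Gamma$ by Lemma 11. Replace the rounded items by the big items and slab contents that they represent, and put the layers of medium items on top.

**Analysis:** By Lemmas 1, 9 and 10,
$$\mathrm{Lin}(J)\le(1+\epsilon)(1+40\epsilon)\,\mathrm{Lin}(I)+O_\epsilon(1).$$
The instance $J^\Gamma$ has at most $|\Gamma|^2$ different bases. By Theorem 8, Lemma 11 and (2), the height of the packing is at most
$$(4/3+\epsilon)\,\mathrm{Lin}(J)+2|\Gamma|^2+8\epsilon\,\mathrm{vol}(I)+2\ \le\ \big(4/3+O(\epsilon)\big)\mathrm{Lin}(I)+2|\Gamma|^2+O_\epsilon(1).$$

By (1), $|\Gamma|$ is polylogarithmic in $N$. Apart from the LP and the construction of the grids, the algorithm only sorts and scans the items $O_\epsilon(1)$ times. The Ramsey argument, the sweeps and the random shift occur only in the analysis. Rescaling $\epsilon$ gives our main result.

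**Theorem 12** *For every fixed $\epsilon>0$ there are a constant $c$ and a deterministic polynomial time algorithm with the following guarantee. Given a 3D strip packing instance $I$ with all sides at most 1, whose depths and widths are multiples of $1/N$, it finds a packing of height at most*
$$(4/3+\epsilon)\,\mathrm{Lin}(I)+O_\epsilon\big((\log N)^c\big)\ \le\ (4/3+\epsilon)\,\mathrm{Opt}(I)+O_\epsilon\big((\log N)^c\big).$$
*It uses $O_\epsilon(n\log n+(\log N)^c)$ arithmetic operations.*

In particular, if $\log N\le\mathrm{Opt}(I)^{1/(2c)}$, then the additive term is $O_\epsilon\big(\sqrt{\mathrm{Opt}(I)}\big)$.

## 5 Concluding Remarks

The factor $4/3$ in Theorem 8 cannot be lowered. The obstruction is the pinwheel, which Bansal and Khan [5] used to prove the same bound for roundings to constantly many types.

For each $\alpha\in\{j/(12k):j=1,\dots,k\}$, take two items with base $(1/2+\alpha)\times(1/2-\alpha)$ and two with base $(1/2-\alpha)\times(1/2+\alpha)$, all of height 1. Each quadruple fits in one square, so this instance $J$ has $\mathrm{Lin}(J)\le k$.

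Now round the sides up to any set $\Gamma$. Every rounded base in a pattern contains a point of $\{1/3,2/3\}^2$ in its interior. So a pattern holds at most four bases. If it holds four, they form two rows and two columns, and their eight side lengths sum to at most 4. This is possible only if the rounding changed none of them. At most $2|\Gamma|$ items are unchanged, and hence
$$\mathrm{Lin}(J^\Gamma)\ge(4k-2|\Gamma|)/3 .$$
Here $N=12k$, so the ratio is at least $4/3-o(1)$ for every $\Gamma$ of polylogarithmic size.

Two questions remain. The dependence on $N$ enters only through the powers of two used in Lemma 5, and we do not know whether the factor $4/3+\epsilon$ can be achieved with an additive term that depends on $\epsilon$ alone. Also, the question raised in [6] of adapting the randomized LP rounding of [2] to items of different heights is not settled here. It is a natural way to try to go below $4/3$.

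## References

[1] N. Bansal, A. Caprara, K. Jansen, L. Prädel and M. Sviridenko. A structural lemma in 2-dimensional packing, and its implications on approximability. ISAAC 2009.

[2] N. Bansal, A. Caprara and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. SIAM J. Comput. 39, 2009.

[3] N. Bansal, J. R. Correa, C. Kenyon and M. Sviridenko. Bin packing in multiple dimensions: inapproximability results and approximation schemes. Math. Oper. Res. 31, 2006.

[4] N. Bansal, X. Han, K. Iwama, M. Sviridenko and G. Zhang. A harmonic algorithm for the 3D strip packing problem. SIAM J. Comput. 42, 2013.

[5] N. Bansal and A. Khan. Improved approximation algorithm for two-dimensional bin packing. SODA 2014.

[6] N. Bansal and M. Sviridenko. Harmonic algorithm for 3-dimensional strip packing problem. Manuscript.

[7] A. Caprara. Packing 2-dimensional bins in harmony. FOCS 2002.

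[8] E. G. Coffman, M. R. Garey, D. S. Johnson and R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. SIAM J. Comput. 9, 1980.

[9] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. Combinatorica 1, 1981.

[10] L. J. Guibas and F. F. Yao. On translating a set of rectangles. STOC 1980.

[11] K. Jansen and L. Prädel. A new asymptotic approximation algorithm for 3-dimensional strip packing. SOFSEM 2014.

[12] K. Jansen and L. Prädel. New approximability results for two-dimensional bin packing. Algorithmica 74, 2016.

[13] K. Jansen and R. Solis-Oba. An asymptotic approximation algorithm for 3D-strip packing. SODA 2006.

[14] D. Kar, A. Khan and M. Rau. Improved approximation algorithms for three-dimensional bin packing. ICALP 2025; arXiv:2503.08863.

[15] C. Kenyon and E. Rémila. A near-optimal solution to a two-dimensional cutting stock problem. Math. Oper. Res. 25, 2000.

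[16] A. Khan and E. Sharma. Tight approximation algorithms for geometric bin packing with skewed items. arXiv:2105.02827, 2021.

[17] K. Li and K.-H. Cheng. On three-dimensional packing. SIAM J. Comput. 19, 1990.

[18] H. Murata, K. Fujiyoshi, S. Nakatake and Y. Kajitani. VLSI module placement based on rectangle-packing by the sequence-pair. IEEE Trans. Computer-Aided Design 15, 1996.
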